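# Consistency for ASP with Functions: A Short Proof of $\Sigma^1_1$-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Answer set programming (ASP) becomes highly undecidable in the presence of function symbols: it is $\Sigma^1_1$-complete to decide whether a finite, safe, normal program has an answer set. We give a short proof of this known theorem. The upper bound is read off the definition of an answer set. For the lower bound, we turn each transition of a register machine into one rule with a doubly negated body. The resulting program is consistent exactly if the machine, which may guess numbers, can run forever. The proof uses only Kleene's normal form, which we reprove, and the fact that register machines compute all computable functions.

## 1 Introduction

Answer set programming describes the solutions of a problem as the stable models of a logic program [Gelfond and Lifschitz, 1988]. Its basic reasoning task is *consistency*: does a given program have an answer set? With function symbols, this task is $\Sigma^1_1$-complete. This is Theorem 1 of Gerlach, Carral, and Hecher [2024] and the starting point of their study of finite groundings.

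To prove hardness, one has to express that an infinite computation exists. The usual way is to encode one such computation in an answer set and to add rules that check the encoding. We only express that *a configuration can run forever iff one of its successors can*.

**Example 1.** Let $\mathit{Nat}$ hold for the terms $0, s(0), s(s(0)), \ldots$, and read $p(k)$ as "a counter with value $k$ can be incremented forever". The rule $p(X) \leftarrow p(s(X))$ derives nothing, since positive justifications must be well-founded. Negated atoms are not subject to this requirement, so we negate twice:

$$p(X) \leftarrow \mathit{Nat}(X), \neg \bar p(s(X)). \qquad\qquad \bar p(X) \leftarrow \mathit{Nat}(X), \neg p(X).$$

Now some answer set contains every $p(k)$. For a counter that is decremented, the first rule becomes $p(s(X)) \leftarrow \mathit{Nat}(X), \neg \bar p(X)$, and no answer set contains any $p(k)$.

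Our reduction does the same for every instruction of a machine.

**Related Work.** The theorem goes back to Marek, Nerode, and Remmel [1994]; see Schlipf [1995] for the corresponding result on expressive power. Marek et al. prove more, namely an effective correspondence between stable models and infinite paths through recursive trees (see also [Cenzer et al., 2013]). They guess a set of nodes and check that it is a path, using auxiliary Horn programs. In the other direction, they build a tree from proof schemes. Gerlach et al. [2024] give more intuitive reductions, based on two results of Harel [1986]. Their upper bound uses a Turing machine that constructs answer sets fairly. Their lower bound relies on the hardness of recurring tilings, which in turn requires encoding machines by tiles.

The ingredients of our proof are known.

- Chandra [1978] and Apt and Plotkin [1986] studied the guessing of numbers and its effect on the complexity of termination. Proposition 1 below belongs to that line of work.
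- Apt and van Emden [1982] described non-termination of flowcharts with bounded non-determinism by greatest fixed points of Horn programs. Blair [1982] showed that greatest fixed points of Horn programs can be $\Sigma^1_1$-complete. Suspending well-foundedness by double negation is ASP folklore.
- There are analogous completeness results for kernels of computable digraphs [Bezem et al., 2012] and for argumentation frameworks [Andrews and San Mauro, 2024]. Our ground rules follow the same pattern as the graph with two vertices per tree node in [Andrews and San Mauro, 2025, Example 18].

The inputs in the last item are infinite graphs. To obtain a finite program from one, one must still define its edges by a subprogram and verify the two parts together. We avoid this step by applying the pattern to individual machine instructions. The same two rule schemata then handle both the finite computations and the infinite path.

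**Contributions.** Our contribution is the proof; the completeness results are known.

- In Section 3, we prove that consistency of finite, safe, normal programs is $\Sigma^1_1$-complete. We need no tilings, recurrence conditions, proof schemes, or rules that check an encoded computation.
- In Section 4, we read off two consequences. Hardness persists if the input is a single constraint added to a fixed program, and deciding whether all answer sets are finite is $\Pi^1_1$-complete.

## 2 Preliminaries

**Answer Set Programming.** We work in the setting of Gerlach et al. [2024]. A *(normal) rule* has the form $H \leftarrow a_1, \ldots, a_j, \neg b_1, \ldots, \neg b_\ell$. The $a_i$ and $b_i$ are atoms, possibly with function symbols, and the *head* $H$ is one atom or empty. A rule with an empty head is a *constraint*. A rule is *safe* if each of its variables occurs in some $a_i$. A *program* $P$ is a finite set of safe rules. The set $\mathsf{Ground}(P)$ consists of their instances over the ground terms built from the constants and function symbols of $P$.

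The body of a ground rule is *true* in a set $I$ of ground atoms if $I$ contains every $a_i$ and no $b_i$. The set $I$ is an *answer set* of $P$ if there is a map $\varphi : I \to \mathbb N$ such that:

- **(M)** Every rule of $\mathsf{Ground}(P)$ whose body is true in $I$ has a head atom, and this atom is in $I$.
- **(J)** Every $a \in I$ is the head of a rule of $\mathsf{Ground}(P)$ whose body is true in $I$ and whose positive body atoms satisfy $\varphi(a_i) < \varphi(a)$.

That is, $I$ is a model and all of its atoms are justified. A program is *consistent* if it has an answer set.

**Recap: The Class $\Sigma^1_1$.** We code finite objects by natural numbers. A condition $\Phi(f,n)$ on $f : \mathbb N \to \mathbb N$ and $n \in \mathbb N$ is *arithmetical* if it consists of number quantifiers followed by a test that is decidable with oracle $f$. The class $\Sigma^1_1$ consists of the sets $\{n \mid \exists f\, \Phi(f,n)\}$ with $\Phi$ arithmetical, and $\Pi^1_1$ consists of their complements. Hardness refers to computable many-one reductions.

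Write $f|k$ for the sequence $\langle f(0), \ldots, f(k-1) \rangle$. We use Kleene's normal form [Rogers, 1967, Chapter 16], whose proof is recalled in Appendix A.

**Fact 1.** *For every $A \in \Sigma^1_1$, there is a decidable relation $R$ such that $n \in A$ iff $\exists f\, \forall k\, R(n, f|k)$.*

**Register Machines.** A *machine* has $m \geq 1$ registers and finitely many states, including a start state $q_0$. We regard states as $m$-ary predicates and identify the number $k$ with the term $s^k(0)$. A *configuration* is then a ground atom $q(k_1, \ldots, k_m)$.

Each state $q$ carries at most one instruction, which acts on some register $i$. Let $q[t]$ abbreviate $q(X_1, \ldots, X_{i-1}, t, X_{i+1}, \ldots, X_m)$. The three kinds of instruction are given by the following *transitions*, where $r$ and $r'$ are states:

$$
\begin{array}{ll}
\text{increment:} & q[X_i] \Rightarrow r[s(X_i)] \\
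\text{decrement or branch on zero:} & q[s(X_i)] \Rightarrow r[X_i] \quad\text{and}\quad q[0] \Rightarrow r'[0] \\
\text{guess a number:} & q[X_i] \Rightarrow r[Y]
\end{array}
$$

A *step* $c \Rightarrow d$ results from a transition by substituting numbers for its variables. A *run* is a sequence of consecutive steps. A configuration is *live* if an infinite run starts in it.

**Fact 2** ([Shepherdson and Sturgis, 1963; Minsky, 1967])**.** *For every total computable $g$, the register assignment $z := g(x_1, \ldots, x_j)$ can be carried out by a terminating block of instructions of the first two kinds, using additional scratch registers.*

## 3 The Complexity of Consistency

In this section, we prove the main theorem. The upper bound is Lemma 1. The lower bound combines Proposition 1 with Lemma 2.

**Theorem 1.** *Consistency of finite, safe, normal programs with function symbols is $\Sigma^1_1$-complete.*

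### 3.1 The Upper Bound

**Lemma 1.** *Consistency is in $\Sigma^1_1$.*

*Proof.* Represent a pair $(I, \varphi)$ by one function $f$ on ground atoms, with $f(a) = 0$ for $a \notin I$ and $f(a) = \varphi(a) + 1$ for $a \in I$. Conditions (M) and (J) quantify only over ground atoms and ground rules, and what they require of these is decidable from $P$ with oracle $f$. So $P$ is consistent iff some $f$ satisfies an arithmetical condition. ∎

### 3.2 The Lower Bound

Since a guess has infinitely many outcomes, plain non-termination already captures $\Sigma^1_1$.

**Proposition 1.** *For every $A \in \Sigma^1_1$, there is a machine such that, for all $n$, we have $n \in A$ iff $q_0(n, 0, \ldots, 0)$ is live.*

*Proof.* Take $R$ from Fact 1. With $n$ in its first register, the machine executes

$$\sigma := \langle\rangle; \quad \textbf{while } R(n, \sigma) \textbf{ do } \{\, \text{guess } y;\ \text{append } y \text{ to } \sigma \,\}$$

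and then enters a state without an instruction. By Fact 2, everything but the guess is carried out by terminating deterministic blocks. Hence a run is infinite iff it passes the test infinitely often. Such a run exists iff there are guesses $f(0), f(1), \ldots$ with $R(n, f|k)$ for all $k$, that is, iff $n \in A$. ∎

For each state $q$, we introduce a fresh $m$-ary predicate $\bar q$. For an atom $v = q(t_1, \ldots, t_m)$, we write $\bar v$ for $\bar q(t_1, \ldots, t_m)$.

**Definition 1.** For a machine $M$ and a configuration $c_0$, the program $P_{M,c_0}$ consists of the rules

$$
\begin{array}{lll}
(1) & \mathit{Nat}(0). \qquad \mathit{Nat}(s(X)) \leftarrow \mathit{Nat}(X). & \\
(2) & u \leftarrow G, \neg \bar v. & \text{for each transition } u \Rightarrow v \\
(3) & \bar q(X_1, \ldots, X_m) \leftarrow G, \neg q(X_1, \ldots, X_m). & \text{for each state } q \\
(4) & \leftarrow \neg c_0. &
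\end{array}
$$

Here $G$ lists a *guard* $\mathit{Nat}(Z)$ for each variable $Z$ of the respective rule, so all rules are safe.

**Lemma 2.** *The program $P_{M,c_0}$ is consistent iff $c_0$ is live.*

*Proof.* The ground terms of the program are the numbers. By (1), every answer set includes $N = \{\mathit{Nat}(k) \mid k \in \mathbb N\}$, and hence all ground guards. Guards aside, the ground instances of (2) and (3) are exactly

$$c \leftarrow \neg \bar d \quad \text{for each step } c \Rightarrow d, \qquad\qquad \bar d \leftarrow \neg d \quad \text{for each configuration } d.$$

Let $I$ be an answer set. Then $c_0 \in I$ by (4). For any configuration $c \in I$, condition (J) yields a step $c \Rightarrow d$ with $\bar d \notin I$. Condition (M) for the rule $\bar d \leftarrow \neg d$ then gives $d \in I$. So every configuration in $I$ has a successor in $I$, and $c_0$ is live.

Conversely, let $c_0$ be live, and put

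$$I = N \cup \{c \mid c \text{ is live}\} \cup \{\bar c \mid c \text{ is not live}\},$$

where $c$ ranges over all configurations. This set satisfies (1) and (4). A configuration is live iff it has a live successor, so

$$c \in I \iff \bar d \notin I \text{ for some step } c \Rightarrow d, \qquad\qquad \bar d \in I \iff d \notin I.$$

From right to left, these equivalences give (M) for (2) and (3). From left to right, they give each atom of $I \setminus N$ a rule with that head and a true body. The positive body atoms of this rule are its finitely many guards. Set $\varphi(\mathit{Nat}(k)) = k$, and give each atom of $I \setminus N$ a value above those of the guards in its rule. Then (J) holds, with $N$ justified by (1). ∎

*Proof of Theorem 1.* Membership is Lemma 1. Given $A \in \Sigma^1_1$, take $M$ from Proposition 1. By Lemma 2, the computable map $n \mapsto P_{M,\, q_0(n,0,\ldots,0)}$ reduces $A$ to consistency. ∎

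**Example 2.** The machine with transitions $q(X) \Rightarrow r(Y)$, $\ r(s(X)) \Rightarrow r(X)$, and $r(0) \Rightarrow h(0)$ guesses a number, counts down, and halts. Its runs from $c_0 = q(0)$ are arbitrarily long, but all are finite. In the program, no rule derives $h(0)$. This excludes $r(0), r(1), \ldots$ in turn, and therefore $q(0)$, so (4) is violated. If the last transition is changed to $r(0) \Rightarrow q(0)$, then $N \cup \{q(k), r(k), \bar h(k) \mid k \in \mathbb N\}$ is an answer set.

## 4 Fixed and Frugal Programs

Only the constraint (4) depends on the input of the reduction.

**Corollary 1.** *There is a program $Q$ with one constant and one unary function symbol for which it is $\Sigma^1_1$-complete to decide, given a ground atom $c$, whether $Q \cup \{\leftarrow \neg c\}$ is consistent.*

*Proof.* Apply Proposition 1 to a $\Sigma^1_1$-complete set, such as consistency itself. Let $Q$ consist of (1)–(3) for the resulting machine, and use Lemmas 1 and 2. ∎

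Gerlach et al. [2024] call a program *frugal* if all of its answer sets are finite. Their classification of this property also follows.

**Corollary 2.** *Frugality of finite, safe, normal programs is $\Pi^1_1$-complete.*

*Proof.* The requirement that $I$ be infinite is arithmetical. Adding it in the proof of Lemma 1 shows that non-frugality is in $\Sigma^1_1$. Every answer set of $P_{M,c_0}$ includes the infinite set $N$, so this program is non-frugal iff it is consistent. The reduction for Theorem 1 therefore shows that non-frugality is $\Sigma^1_1$-hard. ∎

## 5 Conclusion

Two features of ASP suffice for the $\Sigma^1_1$-hardness of consistency once a successor function is available. A variable that occurs only in the body of a rule offers infinitely many choices, and a chain of justifications through negation need not end. Together, they let a program state directly that a machine with guesses can run forever.

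**Outlook.** In our reduction, the rule for $\mathit{Nat}$ is the only positive recursion. Any syntactic class with a decidable consistency problem must therefore exclude some programs whose positive recursion merely generates the numbers.

## A Proof for Section 2

We recall the textbook argument for Fact 1.

*Proof.* Let $A = \{n \mid \exists f\, \Phi(f,n)\}$. Replace each existential number variable of $\Phi$ by a Skolem function of the preceding universal variables. Using a computable pairing, merge all functions into one and all universal variables into one. Then $n \in A$ iff $\exists f\, \forall j\, S(f,n,j)$, where $S$ is decidable with oracle $f$.

Consider the search that tests $S(f,n,j)$ for $j = 0, 1, \ldots$ and halts at the first failure. Let $R(n,\sigma)$ be false iff this search, with its oracle queries answered from $\sigma$, halts within $|\sigma|$ steps and queries no position outside $\sigma$. The relation $R$ is decidable. A halting search makes finitely many steps and queries, so the search halts with oracle $f$ iff $R(n, f|k)$ is false for some $k$. Hence $\forall j\, S(f,n,j)$ is equivalent to $\forall k\, R(n, f|k)$. ∎
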